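# Counting Uncaused Events: A Short Proof of Hunter's Theorem on Natural Conditional Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Hunter proved that, for a causal list over finitely many variables with at least two values each, three classes of conditional independence statements coincide: those true in every natural conditional function (NCF) satisfying the list, those derivable from the list by the semigraphoid axioms, and those given by d-separation. This paper gives a short, self-contained proof. The main simplification is the countermodel. The rank of a state is the number of variables that are on although none of their unobserved parents is on. This one NCF refutes every statement with the given conditioning set that d-separation rejects, because the statement would equate an odd number with an even one. When every variable has at least three values, a variant serves for all conditioning sets at once.*

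KEYWORDS: ***natural conditional functions, ranking functions, influence diagrams, d-separation, semigraphoids***

## INTRODUCTION

Verma and Pearl [1] showed that the semigraphoid consequences of a causal list are the d-separations of its influence diagram, and Geiger and Pearl [2] showed that these are also its probabilistic consequences. Hunter [3, Theorem 2] obtained the analogous result for Spohn's natural conditional functions [4]. His proof takes one implication from Ref. 1. For the converse it extracts a subdiagram of a special shape, builds an NCF on it, and computes conditional ranks by induction along a path.

This paper proves the whole of Hunter's theorem without assuming any earlier result. The countermodel is defined on the original diagram, and a count replaces both the analysis of the subdiagram and the induction along the path. The graphical and axiomatic parts of the proof are compact arrangements of known ideas, whose sources are given under Comparisons.

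The notation follows Ref. 3. Throughout, $V=\{A_1,\ldots,A_n\}$ is a nonempty set of variables, each with a finite set of at least two values. The letters $A,B,C$ stand for variables and $W,X,Y,Z$ for pairwise disjoint, possibly empty, sets of variables. A lowercase letter denotes an assignment of values to the corresponding capital. Braces around singletons are omitted.

## NATURAL CONDITIONAL FUNCTIONS

A *state* is any assignment of values to all the variables. An *NCF* is a map $\kappa$ from states to $\{0,1,2,\ldots\}$ that takes the value $0$ somewhere. Its values are called *ranks*. For a partial assignment $x$, let $\kappa(x)$ be the least rank of a state agreeing with $x$, and put $\kappa(x\mid y)=\kappa(x,y)-\kappa(y)$.

The NCF *satisfies* the statement $I(X,Z,Y)$ if $\kappa(x\mid y,z)=\kappa(x\mid z)$ for all $x,y,z$. Written out, this condition is

$$\kappa(x,y,z)+\kappa(z)=\kappa(x,z)+\kappa(y,z). \tag{$*$}$$

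To verify it, it is enough to show that $\kappa(x\mid y,z)$ does not depend on $y$. Indeed, if $\kappa(x,y,z)=g(x,z)+\kappa(y,z)$ for all $y$, then minimizing over $y$ gives $g(x,z)=\kappa(x\mid z)$.

## AN EXAMPLE OF COUNTING CAUSES

Imagine a row of rooms with a pipe in each dividing wall. A leaking pipe can make either or both of the adjoining rooms damp. Rank a state by its number of unexplained events: one for each leak, and one for each damp room with no leak beside it.

An unexplained event accounts for at most two rooms. The proposition that $m$ given consecutive rooms are damp therefore has rank $\lceil m/2\rceil$.

Suppose we know that $k$ consecutive rooms are damp. Are the two rooms just beyond the ends of this run independent? If they were, equation $(*)$ would give

$$\left\lceil\frac{k+2}{2}\right\rceil+\left\lceil\frac{k}{2}\right\rceil=2\left\lceil\frac{k+1}{2}\right\rceil .$$

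The left side is odd and the right side is even, so the two rooms are dependent. We shall see that the same calculation applies to every failure of d-separation.

## SEMIGRAPHOIDS AND D-SEPARATION

Let SG be the following set of axioms, which go back to Dawid [5]:

**(1a)** $I(X,Z,Y)\Leftrightarrow I(Y,Z,X)$

**(1b)** $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$

**(1c)** $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup Y,W)$

**(1d)** $I(X,Z\cup Y,W)\wedge I(X,Z,Y)\Rightarrow I(X,Z,Y\cup W)$

The first result is part of Theorem 1 of Ref. 3. Its routine proof is included to keep the paper self-contained.

THEOREM 1 *The statements satisfied by an NCF are closed under* SG.

Proof Equation $(*)$ is symmetric in $x$ and $y$, which gives (1a). The premise of (1b) and (1c) says that $\kappa(x,y,w,z)=\kappa(x\mid z)+\kappa(y,w,z)$. Minimizing over $w$ yields $\kappa(x\mid y,z)=\kappa(x\mid z)=\kappa(x\mid y,w,z)$, which gives both conclusions. The premises of (1d) say that $\kappa(x\mid y,w,z)=\kappa(x\mid y,z)=\kappa(x\mid z)$, which gives its conclusion. ■

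Write $V_i=\{A_1,\ldots,A_i\}$, with $V_0=\emptyset$. A *causal list* $L$ has one entry

$$I(A_i,\ \Pi_i,\ V_{i-1}-\Pi_i),\qquad \Pi_i\subseteq V_{i-1},$$

for each $i$. Its *influence diagram* $D$ is the acyclic graph with an arrow to $A_i$ from each member of $\Pi_i$, the *parents* of $A_i$. We write $L\models I(X,Z,Y)$ if all NCFs satisfying $L$ satisfy $I(X,Z,Y)$, and we use $\vdash$ for derivability.

A *walk* in $D$ may traverse arrows in either direction. A *path* is a walk without repeated nodes. An interior occurrence of a node on a walk is *head-to-head* if both adjoining arrows point to it. The walk is *active* given $Z$ if

- each head-to-head occurrence is of a node that is in $Z$ or has a descendant in $Z$, and
- each other occurrence is of a node outside $Z$.

The d-separation statement $I_D(X,Z,Y)$ means that no path from $X$ to $Y$ is active given $Z$. This is the standard criterion [1, 2, 6], and the one used in Hunter's proof.

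THEOREM 2 (Hunter) *For every causal list $L$, with influence diagram $D$, and all pairwise disjoint $X,Y,Z\subseteq V$, these conditions are equivalent:*

(i) $L\models I(X,Z,Y)$

(ii) $L\cup\mathrm{SG}\vdash I(X,Z,Y)$

(iii) $I_D(X,Z,Y)$

Fix $L,X,Y,Z$. Say that $A$ *reaches* $B$ if there is a directed path from $A$ to $B$, possibly of length zero, none of whose arrows starts in $Z$. Two variables are *linked* if some variable reaches both. The proof uses two kinds of object.

- A *chain* is a sequence of distinct variables $B_0,B_1,\ldots,B_{k+1}$, where $k\ge 0$, such that $B_0\in X$, $B_1,\ldots,B_k\in Z$, $B_{k+1}\in Y$, and consecutive members are linked.
- A *split* is a pair of disjoint sets $P\supseteq X$ and $Q\supseteq Y$, with $Z\subseteq P\cup Q$, such that all parents of members of $P$ lie in $P\cup Z$ and all parents of members of $Q$ lie in $Q\cup Z$.

Lemma 1 supplies one of these objects. Lemma 2 turns a split into a derivation, and Lemma 3 turns a chain into a refutation.

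LEMMA 1 *If $I_D(X,Z,Y)$ holds, there is a split. If it fails, there is a chain.*

Proof The first assertion follows from (a) and (c) below, and the second from (a) and (b).

(a) *If there is no chain, there is a split.* Start with $X$ and, for as long as possible, adjoin a new member of $Z$ that is linked to a variable already present. Call the resulting set $T$, and let $T'=(Y\cup Z)-T$. No member of $T$ is linked to a member of $Z-T$, by construction, or to a member of $Y$, since tracing the links back to $X$ would give a chain.

Let $P$ consist of the variables that reach a member of $T$, and $Q$ of those that reach a member of $T'$. These sets are disjoint and contain $T$ and $T'$, respectively. They form a split because a parent outside $Z$ reaches whatever its child reaches.

(b) *A split excludes an active path from $X$ to $Y$.* From any node of such a path, following arrows along the path leads to an endpoint or a head-to-head node. So each node of the path is in $X\cup Y\cup Z$ or has a descendant there. Since $P\cup Q$ contains $X\cup Y\cup Z$ and is closed under taking parents, it contains the whole path. Some arrow of the path therefore runs between $P$ and $Q$. By the definition of a split, its tail is in $Z$. That node is not head-to-head, so the path is not active.

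(c) *A chain yields an active path from $X$ to $Y$.* Choose $C_i$ reaching both $B_i$ and $B_{i+1}$. Then $C_i\notin Z$, since a member of $Z$ reaches only itself. For $i=0,\ldots,k$, go backward from $B_i$ to $C_i$ and then forward to $B_{i+1}$, along paths witnessing these two facts. The resulting walk is active: its head-to-head occurrences are the junctions $B_1,\ldots,B_k$, and all other occurrences are outside $Z$.

Now take a shortest active walk from $X$ to $Y$. Suppose a node $C$ occurs twice, and delete the stretch between the two occurrences, merging them. Only the merged occurrence needs checking. If it is not head-to-head, then one of the two original occurrences was not head-to-head, so $C\notin Z$. If it is head-to-head, the original walk arrived at the first occurrence in the direction of an arrow. As $D$ is acyclic, the deleted stretch has a first step against an arrow. That step starts at a head-to-head occurrence of $C$ or of a descendant of $C$, so $C$ is in $Z$ or has a descendant in $Z$. In both cases the shorter walk is active, a contradiction. Hence the shortest active walk is a path. ■

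LEMMA 2 *If there is a split, then $L\cup\mathrm{SG}\vdash I(X,Z,Y)$.*

Proof Put

$$X_i=(P-Z)\cap V_i,\qquad Y_i=(Q-Z)\cap V_i,\qquad Z_i=Z\cap V_i .$$

We derive $I(X_i,Z_i,Y_i)$ for $i=0,\ldots,n$, using (1a) without mention. For $i=0$, apply (1b) to the first entry $I(A_1,\emptyset,\emptyset)$ of $L$.

Suppose the statement for $i-1$ has been derived. If $A_i\notin P\cup Q$, nothing changes. Otherwise we may assume by symmetry that $A_i\in P$, so that $\Pi_i\subseteq X_{i-1}\cup Z_{i-1}$. Applying (1b) and then (1c) to the entry for $A_i$ gives

$$I(Y_{i-1},\ Z_{i-1}\cup X_{i-1},\ A_i).$$

By (1d), this and the statement for $i-1$ give

$$I(Y_{i-1},\ Z_{i-1},\ X_{i-1}\cup A_i).$$

If $A_i\notin Z$, this is the statement for $i$. If $A_i\in Z$, use (1c) to move $A_i$ to the middle position.

Finally, $X\subseteq X_n$, $Y\subseteq Y_n$, and $Z=Z_n$, so (1b) gives $I(X,Z,Y)$. ■

We now define the countermodel. Name two values of each variable $0$ and $1$. In a given state, call a variable *on* if its value is $1$, and *uncaused* if it is on but none of its parents outside $Z$ is on. Put

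$$\kappa_Z(s)=\text{the number of uncaused variables in the state } s .$$

This is an NCF, since the state in which all values are $0$ has rank $0$.

LEMMA 3 *The NCF $\kappa_Z$ satisfies $L$. If there is a chain, it does not satisfy $I(X,Z,Y)$.*

Proof Write $\kappa_Z=f_1+\cdots+f_n$, where $f_i$ is $1$ if $A_i$ is uncaused and $0$ otherwise. The term $f_i$ depends only on $A_i$ and its parents, and it vanishes when $A_i=0$. Setting all later variables to $0$ shows that $\kappa_Z(a_1,\ldots,a_i)=f_1+\cdots+f_i$. Hence $\kappa_Z(a_i\mid a_1,\ldots,a_{i-1})=f_i$, which does not depend on the values of $V_{i-1}-\Pi_i$. So $\kappa_Z$ satisfies $L$.

Take a shortest chain $B_0,\ldots,B_{k+1}$. *No variable reaches three of its members*, for two of the three would be nonconsecutive and linked, and the chain could be shortened.

Let $z$ assign $1$ to $B_1,\ldots,B_k$ and $0$ to the rest of $Z$. Let $S$ consist of $B_1,\ldots,B_k$ together with neither, one, or both of $B_0$ and $B_{k+1}$. We claim that

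$$\kappa_Z(z,\ \text{all of } S \text{ on})=\lceil |S|/2\rceil .$$

For the lower bound, consider any state in which all of $S$ is on. From a member of $S$, step for as long as possible to a parent that is on and outside $Z$. This ends at an uncaused variable that reaches the member. Each variable reaches at most two members, so at least $|S|/2$ variables are uncaused.

For the upper bound, divide $S$ into consecutive pairs, with at most one member left over. For each pair, choose a variable that reaches both members and two paths witnessing this. Give the value $1$ to $S$ and to all nodes of these paths, and $0$ to everything else. This state agrees with $z$, since only the last node of such a path can be in $Z$, and that node is in $S$. Every node of such a path after the first has a parent that is on and outside $Z$. So only the chosen variables and the leftover member can be uncaused, and there are at most $\lceil |S|/2\rceil$ of these. This proves the claim.

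It follows that

$$\kappa_Z(B_0=1,B_{k+1}=1,z)+\kappa_Z(z)=2\lceil k/2\rceil+1,$$

whereas

$$\kappa_Z(B_0=1,z)+\kappa_Z(B_{k+1}=1,z)=2\lceil (k+1)/2\rceil .$$

One sum is odd and the other even, so $(*)$ fails for $I(B_0,Z,B_{k+1})$. By (1a) and (1b), which hold by Theorem 1, $I(X,Z,Y)$ fails too. ■

Proof of Theorem 2 Lemmas 1 and 2 give (iii) $\Rightarrow$ (ii). Theorem 1 gives (ii) $\Rightarrow$ (i). If (iii) fails, Lemmas 1 and 3 show that (i) fails. ■

The countermodel does not depend on $X$ or $Y$. A third value removes its dependence on $Z$ as well.

COROLLARY *Suppose every variable has at least three values, three of which are named $0,1,2$. Let $\kappa(s)$ be the number of variables that have value $1$ or $2$ in $s$ and have no parent with value $1$. Then, for all pairwise disjoint $X,Y,Z$, the NCF $\kappa$ satisfies $I(X,Z,Y)$ if and only if $I_D(X,Z,Y)$.*

Proof The first paragraph of the proof of Lemma 3 applies to $\kappa$. So $\kappa$ satisfies $L$ and, by Theorem 2, every d-separation statement.

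If $I_D(X,Z,Y)$ fails, take a shortest chain and $z$ as in Lemma 3. Let $z'$ be $z$ with each $1$ replaced by $2$. Changing a value other than $1$ to $0$ increases neither $\kappa$ nor $\kappa_Z$, so in computing the four ranks we may confine the variables outside $Z$ to $\{0,1\}$. For each such assignment $u$ to $V-Z$, we have $\kappa(u,z')=\kappa_Z(u,z)$. The four ranks are therefore those of Lemma 3, and $I(X,Z,Y)$ fails in the same way. ■

## COMPARISONS

The main difference from earlier proofs is in (i) $\Rightarrow$ (iii). Geiger and Pearl [2] choose an active path with the fewest head-to-head nodes and join each of those nodes to $Z$. Two rerouting arguments show that the added paths are disjoint and meet the main path only where they start. A Gaussian distribution is then built on this subdiagram.

Hunter [3] uses the same kind of subdiagram. He adds a lemma for extending an NCF from it, three kinds of conditional rank table, and two lemmas about the resulting ranks, which he states without proof. He finishes with a two-case induction that itself uses the soundness of d-separation. Halpern [7] generalizes the probabilistic proof to a class of plausibility measures that includes ranking functions. For a deterministic semantics, Zhang et al. [8] also build a model around an active path, treating its nodes according to their roles.

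Lemma 3 needs no subdiagram, no extension step, and no appeal to the soundness of d-separation, and one rule serves for every node. The paths in its upper bound may overlap in any way, because switching a node on for two reasons costs nothing extra. Minimality is used once, to see that no variable reaches three members of the chain. The count does depend on the arithmetic of ranks, so it does not replace Halpern's more general theorem.

Several ingredients are borrowed.

- A shortest chain plays the part of the sequence of endpoints and observed descendants in Ref. 2. Reaching is the "unblocked ancestor" relation of Ref. 8, where changes are also propagated through overlapping sets of such ancestors.
- Lemma 1 is a form of the known equivalence between d-separation and ordinary separation in a modified ancestral graph. See Lauritzen et al. [9], Darwiche's version that deletes the arrows leaving $Z$ [10], and the partition version of Henson et al. [11]. The use of walks in place of paths is also standard; see Shachter [12].
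- The step in Lemma 2 uses the axioms as Verma and Pearl [1] do, and Ref. 9 has a similar induction. Fixing the split in advance removes the need to reason about paths at each step.
- The NCF $\kappa_Z$ is a rank analogue of a noisy-OR network [6]. Scoring observations by the fewest causes that cover them is familiar from set-covering diagnosis [13].

The contribution claimed here is the use of this count, together with the parity argument, to prove completeness. I know of no earlier proof that proceeds in this way.

## CONCLUSIONS

Hunter's theorem comes down to an alternative between a split and a chain. A split gives a semigraphoid derivation in one pass through the causal list. A shortest chain gives four explicit ranks that violate the independence equation. Two values per variable suffice for one NCF to refute all the non-consequences with a given conditioning set, and three values suffice for one NCF to represent the diagram exactly.

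## References

1. Verma, T., and Pearl, J., Causal networks: semantics and expressiveness, in *Uncertainty in Artificial Intelligence*, Vol. 4, North-Holland, Amsterdam, 69–76, 1990. Workshop version: arXiv:1304.2379.

2. Geiger, D., and Pearl, J., On the logic of causal models, in *Uncertainty in Artificial Intelligence*, Vol. 4, North-Holland, Amsterdam, 3–14, 1990. Workshop version: arXiv:1304.2355.

3. Hunter, D., Graphoids and natural conditional functions, *Int. J. Approx. Reasoning* **5**, 489–504, 1991.

4. Spohn, W., Ordinal conditional functions: a dynamic theory of epistemic states, in *Causation in Decision, Belief Change, and Statistics*, Vol. II (W. L. Harper and B. Skyrms, Eds.), Kluwer, Dordrecht, 105–134, 1988.

5. Dawid, A. P., Conditional independence in statistical theory, *J. Roy. Stat. Soc. Ser. B* **41**, 1–31, 1979.

6. Pearl, J., *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, San Mateo, Calif., 1988.

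7. Halpern, J. Y., Conditional plausibility measures and Bayesian networks, *J. Artif. Intell. Res.* **14**, 359–389, 2001. arXiv:cs/0005031.

8. Zhang, A., Luo, Q., Bielicke, L., Jun, E., and Chlipala, A., Causality and semantic separation, *Proc. ACM Program. Lang.* **10**(PLDI), Article 196, 2026. arXiv:2604.22041.

9. Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G., Independence properties of directed Markov fields, *Networks* **20**(5), 491–505, 1990.

10. Darwiche, A., *Modeling and Reasoning with Bayesian Networks*, Cambridge Univ. Press, Cambridge, Chapter 4, 2009.

11. Henson, J., Lal, R., and Pusey, M. F., Theory-independent limits on correlations from generalised Bayesian networks, *New J. Phys.* **16**, 113043, 2014. arXiv:1405.2572.

12. Shachter, R. D., Bayes-Ball: the rational pastime, in *Proc. 14th Conference on Uncertainty in Artificial Intelligence*, 480–487, 1998.

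13. Reggia, J. A., Nau, D. S., and Wang, P. Y., Diagnostic expert systems based on a set covering model, *Int. J. Man-Machine Studies* **19**, 437–460, 1983.
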